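\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\iv}[1]{[\![#1]\!]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\Split}{\operatorname{Split}}
\newcommand{\Pois}{\operatorname{Pois}}
\allowdisplaybreaks

\begin{document}

\title{Identification without an Encoder over Affine Poisson Channels: Nearly Optimal Receptor Arrays for Sparse Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array of $K$ receptor types with Poisson noise can identify $2^{\Omega(K\log K)}$ molecular mixtures if a code designer chooses the mixtures. We ask how many receptor types are needed when nobody chooses them. One affinity matrix, which may be designed, must identify \emph{every} mixture of at most $s$ out of $N\ge2s$ molecule types against all competing mixtures that differ from it by a fraction $\varepsilon$. Each molecule binds at most once. Fix $\varepsilon,\delta>0$, and let the expected number $n$ of molecules be at least a large constant times $(s\log(N/s))^{1/2+\delta}$, with $3/4$ in place of $1/2$ if the receptors have bounded background counts. We show that the least number of receptor types is $s+s\log(N/s)/\log n$, up to a constant factor if the competing mixtures are also $s$-sparse, and up to a factor $O((\log\log n)^7)$ if they are arbitrary. The main tool is a new construction in compressed sensing: $O(s(\log\log N)^7)$ linear measurements allow every nonnegative $s$-sparse vector to be recovered by linear programming, with noise amplified by at most $2N$. We also show that, without background and for $s\ge2$, the least usable $n$ is of order $\sqrt{s}/\varepsilon^2$ for every $N$.
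\end{abstract}

\section{Introduction}

A receiver that performs identification \cite{AD} has one target message in mind and decides whether that message was sent. Over channels with continuous inputs, deterministic identification codes can be super-exponentially large \cite{SPBD}. On the resulting scale, Colomer, Deppe, Boche and Winter recently showed that the memoryless Gaussian and Poisson channels have capacity $1/2$ \cite{CG,CP}.

Salariseddigh, Koeppl, Boche and Jamali \cite{SKBJ} studied identification as a model of olfaction. In their affine Poisson channel, $N$ molecule types act on $K$ receptor types through an affinity matrix of rank $T$. For a class of such matrices they give bounds on the rate $R$ of codebooks of size $2^{(T\log T)R}$. They ask how many receptor types identification requires, and which property of the matrix makes it possible.

All these results rest on a codebook that is fitted to the channel. Natural odors are not chosen in this way, and a nose must also reject mixtures that are on nobody's list. What is commonly assumed about a relevant odor is that it has few components \cite{Jam,STB}. We therefore reverse the design problem. Every mixture with at most $s$ components is a possible target, and the affinity matrix is what we choose. There are about $2^H$ possible sets of components, where $H=s\log(N/s)$. If super-exponential growth survives without an encoder, then far fewer than $H$ receptor types should suffice.

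The usual constructions of compressed sensing do not give this. Expander graphs provide stable measurements of nonnegative sparse vectors, but with order $H$ rows \cite{BGIKS,KDXH,Rag}. Gaussian matrices need order $H$ rows even without noise \cite{DT09}. Cyclic polytopes need only $2s+1$ rows \cite{DT05}, but can amplify noise by a factor exponential in $s$ \cite{MC}. Squaring a generic embedding gives polynomial amplification with order $s^2$ rows. On the other side, the volume argument of \cite{DIPW} only shows that amplification $\Lambda$ requires order $H/\log\Lambda$ rows. Related trade-offs between dimension and margin are studied for retrieval models in \cite{WBNL,BBKP}. We know of no earlier construction with polynomial amplification and $o(\min\{H,s^2\})$ rows when $N$ is polynomial in $s$.

This paper makes the following contributions.
\begin{itemize}
\item \textbf{Number of Receptor Types:} Suppose that the expected number $n$ of molecules exceeds an explicit threshold by a small power. Then $s+H/\log n$ receptor types are necessary and sufficient. This holds up to a constant against sparse competing mixtures, and up to $O((\log\log n)^7)$ against arbitrary ones (Theorem~\ref{th:main}).
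\item \textbf{Stable Matrices:} For every $\Lambda$ above an absolute constant, we construct matrices that meet the volume bound $s+H/\log\Lambda$ up to $O((\log\log(s\Lambda))^7)$ (Theorem~\ref{th:matrix}).
\item \textbf{Number of Molecules:} Without background, order $\sqrt s/\varepsilon^2$ molecules suffice with $O(H)$ receptor types. For $s\ge2$, no array does better (Theorem~\ref{th:dose}). This is the cost of identity testing on $s$ directly observed symbols \cite{Pan,VV}. Testing of non-sparse distributions through channels was treated in \cite{ACT}.
\item \textbf{Proof Method:} The difference between an arbitrary mixture and a sparse target is not sparse, but it has few negative entries. We construct a linear map that makes all such vectors nearly sparse. It combines the halving recursion of van Emde Boas \cite{vEB} with Cauchy projections \cite{Ind,SW} and with a count of structured supports, as in model-based compressed sensing \cite{BCDH}.
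\end{itemize}

\textbf{Notations:} We write $\iv M=\{1,\dots,M\}$, and logarithms have base $2$. For a vector, $\nm\cdot$ is the $\ell_1$-norm and $\nm\cdot_2$ is the Euclidean norm. For a matrix, $\nm\cdot$ is the induced norm, that is, the largest $\ell_1$-norm of a column. A vector is $k$-sparse if it has at most $k$ nonzero entries. The norm of $y$ after deleting its $\lfloor k\rfloor$ entries of largest modulus is $\tail_k(y)$. For a set $S$ of coordinates,
\[
\cZ(S)=\{z:\ z_j\ge0\text{ for all }j\notin S\}.
\]
The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{System Model and Identification Preliminaries}

\subsection{Affine Poisson Channel}

A mixture is a vector $x\in\R_+^N$, where $x_j$ is the expected number of arriving molecules of type $j$. The receiver observes independent counts
\begin{equation}
Y_i\sim\Pois\big((Ax)_i+\lambda_i\big),\qquad i\in\iv K .
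\end{equation}
The affinity matrix $A\in\R_+^{K\times N}$ and the backgrounds $\lambda_i\in[0,\lambda]$ are known to the receiver. The backgrounds are given, and $A$ is to be designed. We require $\nm A\le1$, so that $A_{ij}$ is the probability that a molecule of type $j$ binds to a receptor of type $i$. Corollary~\ref{cor:source} treats the normalization of \cite{SKBJ}, in which affinities and release rates are bounded entrywise.

\subsection{Identification without an Encoder}

Throughout, $1\le s\le N/2$ and $0<\varepsilon\le1$.

\begin{definition}
A \emph{target} of dose $n$ is an $s$-sparse $x\in\R_+^N$ with $\nm x=n$. An \emph{impostor} for $x$ is any $x'\in\R_+^N$ with $\nm{x'-x}\ge\varepsilon n$. The matrix $A$ \emph{identifies at dose $n$} if each target $x$ has a decoding set $\mathcal D_x$ with
\[
\Pr(Y\notin\mathcal D_x\mid x)\le\tfrac13,\qquad
\Pr(Y\in\mathcal D_x\mid x')\le\tfrac13
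\]
for all its impostors $x'$. Let $K_{\rm all}$ be the least number of rows of such a matrix, or $\infty$ if there is none. Define $K_{\rm sp}$ in the same way, using only $s$-sparse impostors.
\end{definition}

\begin{remark}\label{rem:code}
Some tolerance $\varepsilon$ is unavoidable, because mixtures form a continuum. If $A$ identifies at dose $n$, then \emph{every} family of targets at mutual distance at least $\varepsilon n$ is a deterministic identification code for $A$. Its decoding sets do not depend on the family.
\end{remark}

\section{Number of Receptor Types for Identification}

We address three questions, which are the encoder-free forms of those raised in \cite{SKBJ}.
\begin{itemize}
\item How many receptor types and molecules are needed?
\item Does super-exponential growth in $K$ persist?
\item Which property of $A$ governs identification?
\end{itemize}

\subsection{Main Results}

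Put
\[
H=s\log\frac Ns,\qquad
n_0=\frac{\sqrt H}{\varepsilon^2}+\frac{H^{3/4}\sqrt\lambda}{\varepsilon}.
\]

\begin{theorem}\label{th:main}
For every $\delta>0$ there is a constant $C_\delta$ with the following property. If $n\ge C_\delta\,n_0^{1+\delta}$ and $K_0=s+H/\log n$, then
\begin{align}
cK_0&\le K_{\rm sp}\le C_\delta K_0,\\
K_{\rm sp}&\le K_{\rm all}\le C_\delta K_0(\log\log n)^7 .
\end{align}
The upper bounds are attained with both error probabilities at most $C(n/n_0)^{-1/4}$.
\end{theorem}

Say that a matrix $A$ with $\nm A\le1$ has \emph{distortion} $\Lambda$ on a set of vectors if $\nm{Az}\ge\nm z/\Lambda$ for every $z$ in the set.

\begin{theorem}\label{th:matrix}
There are nonnegative $K\times N$ matrices $A$ with $\nm A\le1$ and $K\le CH$ as follows.

(a) For any $\Lambda\ge C$, there is one with distortion $\Lambda$ on all vectors with at most $s$ negative entries, and
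\[
K\le C\Big(s+\frac H{\log\Lambda}\Big)\big(\log\log(s\Lambda)\big)^7 .
\]

(b) For any $\Lambda\ge C\log^4(2s)$, there is one with distortion $\Lambda$ on all $2s$-sparse vectors, and $K\le C(s+H/\log\Lambda)$.
\end{theorem}

\begin{theorem}\label{th:dose}
If $\lambda=0$ and $n\ge C\sqrt s/\varepsilon^2$, then $K_{\rm all}\le CH$. If $s\ge2$ and $n\le c\sqrt s/\varepsilon^2$, then $K_{\rm sp}=\infty$ for any background.
\end{theorem}

The constructions are given in Subsection~\ref{sec:ach}, and the lower bounds in Subsection~\ref{sec:conv}. We first draw some consequences.

\textbf{Receptor Scale:} Let $N=s^\alpha$ with $\alpha>1$ fixed, let $\varepsilon$ be fixed, and let $\lambda=0$. With $s^{1/2+\delta}$ molecules, $\Theta(s)$ receptor types are needed against sparse impostors, and $O(s(\log\log s)^7)$ suffice against all impostors. Both are $o(H)$. For $\delta<1/2$, the receiver sees fewer molecules than the target has components.

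\textbf{Codebook Scale:} In the same regime there are $2^{\Omega(s\log s)}$ targets at mutual distance at least $n$; see Subsection~\ref{sec:conv}. By Remark~\ref{rem:code}, the growth $2^{\Omega(K\log K)}$ therefore needs no encoder. Against arbitrary impostors, the exponent is reduced by at most a factor $O((\log\log K)^7)$.

\textbf{Affinity Matrix:} The property in Theorem~\ref{th:matrix}(a) is also necessary on vectors of sum zero. Let $z$ have sum zero, norm $2n$ and at most $s$ negative entries. Its negative part is a target, and its positive part is an impostor. Their outputs have total variation distance at most $\nm{Az}$. Identification at dose $n$ thus forces distortion $6n$ on these vectors.

\begin{corollary}[Bounded affinities and release rates]\label{cor:source}
Fix $\alpha>1$, $\delta\in(0,1/4)$, $C_{\max}$ and $\lambda$, and let $s\to\infty$ with $2s\le N\le s^\alpha$. Replace the condition $\nm A\le1$ by the condition that all affinities lie in $[1,3]$. Then there is a matrix with $O(s(\log\log s)^7)$ rows that identifies every $s$-sparse $x\in[0,C_{\max}]^N$ against every $x'\in\R_+^N$ with $\nm{x'-x}\ge s^{3/4+\delta}$. Both errors tend to zero uniformly.
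\end{corollary}

\begin{proof}
Take $A$ from Theorem~\ref{th:matrix}(a) with $\Lambda=s^{\delta/2}$, and add zero rows until $K$ is a power of two. Let $U$ be a $K\times K$ Hadamard matrix. The entries of $UA$ lie in $[-1,1]$. Form $\tilde A$ by stacking $UA$ and $-UA$ and adding $2$ to every entry. For $z=x'-x$,
\[
\nm{\tilde Az}_2^2\ge2K\nm{Az}_2^2\ge2\nm{Az}^2\ge2s^{3/2+\delta}.
\]
All mean counts under $x$ are $O(s)$. Lemma~\ref{lem:test} below therefore applies with $\beta=1$ and $\tau\to\infty$.
\end{proof}

\begin{corollary}[Stably neighborly configurations]\label{cor:poly}
For $N\ge C$ there is a matrix $A$ with $\nm A\le1$, $O(s(\log\log N)^7)$ rows and columns $a_1,\dots,a_N$ such that:

(a) for each $S$ with $|S|\le s$, some $w$ with entries in $[-1,1]$ has $\langle w,a_j\rangle=0$ for $j\in S$ and $\langle w,a_j\rangle\ge1/N$ for $j\notin S$;

(b) if $x\ge0$ is $s$-sparse and $y=Ax+e$, then any minimizer $\hat x$ of $\nm{A\hat x-y}$ over $\hat x\ge0$ satisfies $\nm{\hat x-x}\le2N\nm e$.
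\end{corollary}

\begin{proof}
Use Theorem~\ref{th:matrix}(a) with $\Lambda=N$. The convex set $\{Az:z\in\cZ(S),\ \sum_{j\notin S}z_j=1\}$ has distance at least $1/N$ from the origin. A separating functional gives (a), since the entries of $z$ on $S$ are unrestricted. For (b), $\hat x-x$ has at most $s$ negative entries and $\nm{A(\hat x-x)}\le2\nm e$.
\end{proof}

\subsection{Achievability}\label{sec:ach}

The argument has two parts.
\begin{itemize}
\item \textbf{Step 1:} We construct the matrices of Theorem~\ref{th:matrix}.
\item \textbf{Step 2:} We turn a bound on the distortion into a decoder.
\end{itemize}

\textbf{Array Construction:} We start with versions of two standard tools. The first uses expander graphs, as in \cite{BGIKS,KDXH}. Its use of rows that the target leaves silent is the elimination idea of \cite{STB}.

\begin{lemma}[Hashing]\label{lem:hash}
For every integer $L\ge2^{18}$ there are $d=O(1+\log(N/s)/\log L)$ zero-one matrices $G_1,\dots,G_d$ of size $sL\times N$, each with a single one per column, with the following property. Let $G$ be their stack, divided by $d$. For each $S$ with $|S|=s$, the rows of $G$ can be summed in at most $4s$ disjoint groups so that the resulting matrix $G_S$ satisfies
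\[
\nm{Gz}\ge\nm{G_Sz}\ge\nm z/6,\qquad z\in\cZ(S).
\]
\end{lemma}

\begin{lemma}[Compression]\label{lem:cauchy}
Fix $K$ and $M$. For each $k$ in some set of positive integers, let $k'$ be an integer with $k<k'\le\min\{2k,K\}$. Let $\mathcal F_k$ be a family of at most $J_k^{\,k}$ subsets of $\iv M$, each of size at most $k$, where $J_k\ge1$. Then there is a real $K\times M$ matrix $B$ with
\[
\nm B\le\max_k\Big(1600\,J_k\,\frac K{k'}\log(2K)\Big)^{k'/(k'-k)}
\]
such that $\nm{B_{\le k'}y}\ge\nm y$ for each $k$ and each $y$ supported in a member of $\mathcal F_k$. Here $B_{\le k'}$ consists of the first $k'$ rows.
\end{lemma}

Lemma~\ref{lem:cauchy} also handles vectors whose tail is small compared with $1/\nm B$. A vector in $\cZ(S)$ need not be of this kind, because its positive part may be spread over all coordinates. The next two lemmas overcome this and are the core of the paper. Let $\X_a=\{0,1\}^{2^a}$.

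\begin{lemma}[Few negative entries]\label{lem:few}
Fix a sufficiently large constant $C_1$. Let $g\ge2$ be an integer, and put
\[
t=2^g,\qquad \theta_a=2^{-C_1g(2^a+g)} .
\]
For $0\le a\le g$ there is a real matrix $\Psi_a$ with columns indexed by $\X_a$, at most $85gt$ rows, and $\log\nm{\Psi_a}=O(g^42^a)$, such that the following holds. If $1\le|S|=r\le t$ and $z\in\cZ(S)$, then
\begin{gather}
\nm{\Psi_az}\ge\nm z,\label{eq:few1}\\
\tail_{82g(r-1)+3}(\Psi_az)\le\theta_a\nm{\Psi_az}.\label{eq:few2}
\end{gather}
Moreover, $\Psi_0$ is the identity on $\R^2$.
\end{lemma}

\begin{lemma}[Many negative entries]\label{lem:many}
Let $D$ be a power of two, and let $g\ge2$ be an integer with $2^g\ge D+\log s$. There is a real matrix $E$ with $s2^D$ columns and $O(g^2s)$ rows such that $\nm{Ez}\ge\nm z$ for every $z$ with at most $s$ negative entries. It satisfies $\log\nm E\le C_2g^5D$ for an absolute constant $C_2\ge1$.
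\end{lemma}

These four lemmas are proved in Appendices~\ref{app:hash}--\ref{app:many}.

\begin{proof}[Proof of Theorem~\ref{th:matrix}]
With $L=2^{18}$, the matrix $G$ of Lemma~\ref{lem:hash} has $O(H)$ rows. It has distortion $6$ on both sets of vectors, because for $2s$-sparse $z$ either $z$ or $-z$ has at most $s$ negative entries. We use $G$ whenever it has fewer rows than the matrix built below. This ensures $K\le CH$.

Each $G_l$ increases neither the number of negative entries nor the number of nonzero entries. Suppose that a matrix $E$ with $sL$ columns satisfies $\nm{Ez}\ge\nm z$ on the relevant set of vectors. Let $A'$ be the stack of the matrices $EG_l/(d\nm E)$, $l\in\iv d$. Then $\nm{A'}\le1$, and $A'$ has distortion $6\nm E$. Let $A$ be the stack of the entrywise positive and negative parts of $A'$. It is nonnegative, $\nm A\le1$, and $\nm{Az}\ge\nm{A'z}$. It has $2d$ times as many rows as $E$.

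For (a), put $g=\lceil\log\log(s\Lambda)\rceil$. If $\log(\Lambda/6)<32C_2g^5$, then $G$ already satisfies the bound. Otherwise let $D\ge32$ be the largest power of two with $C_2g^5D\le\log(\Lambda/6)$. Then $2^g\ge D+\log s$. Take $L=2^D$ and $E$ from Lemma~\ref{lem:many}. The distortion is at most $\Lambda$, and
\[
K=O(g^2sd)=O\big(g^2s+g^7H/\log\Lambda\big).
\]

For (b), take $L=\lfloor\Lambda^{1/4}\rfloor$. Apply Lemma~\ref{lem:cauchy} with $k=2s$ and $k'=4s$ to all $2s$-subsets of $\iv{sL}$, with $J_k=2L$. This gives $E$ with $4s$ rows and $6\nm E\le CL^2\log^2(2s)\le\Lambda$. Hence $K=8sd=O(s+H/\log\Lambda)$.
\end{proof}

\textbf{Decoding:} Let $\mu\in\R_+^K$ be the vector of mean counts under the target, and let $\beta>0$. We use a weighted chi-square statistic of the kind found in \cite{VV,ADK}:
\[
Z=\sum_{i=1}^K\frac{(Y_i-\mu_i)^2-Y_i}{\mu_i+\beta}.
\]

\begin{lemma}[Decoder]\label{lem:test}
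Let $\tau\ge1$ and $Q_0=\tau(\sqrt K+1/\beta)$. Accept the target if $Z\le Q_0/2$. The type I error is at most $64/\sqrt\tau$. The same bound holds for the type II error under every $\mu'\in\R_+^K$ with
\[
Q:=\sum_{i=1}^K\frac{(\mu_i'-\mu_i)^2}{\mu_i+\beta}\ge Q_0 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:test}.

\textbf{Error Analysis for Theorem~\ref{th:main}:} Put $\rho=n/n_0$ and $\Lambda=\rho^{1/4}$. The hypothesis gives $\rho\ge C_\delta s^{\delta/2}$, so both parts of Theorem~\ref{th:matrix} apply if $C_\delta$ is large. It also gives $\rho\ge n^{\delta/(1+\delta)}$ and $s\Lambda\le n^3$. The numbers of rows are therefore as claimed.

For an impostor $x'$, the vector $x'-x$ has at most $s$ negative entries. It is $2s$-sparse if $x'$ is $s$-sparse. In either setting, $\nm{\mu'-\mu}\ge\varepsilon n/\Lambda$. Choose $\beta=(n+K\lambda)/K$. By the Cauchy--Schwarz inequality,
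\begin{equation}\label{eq:Q}
Q\ge\frac{\nm{\mu'-\mu}^2}{\sum_i(\mu_i+\beta)}\ge\frac{\varepsilon^2n^2}{2\Lambda^2(n+K\lambda)} .
\end{equation}
Since $K\le CH$, the definition of $n_0$ gives
\[
\frac{n+K\lambda}{\varepsilon^2n^2}\le\frac1{\rho\sqrt H}+\frac C{\rho^2\sqrt H}.
\]
Thus $Q\ge c\sqrt{\rho H}$. Also $\sqrt K+1/\beta\le\sqrt K+K/n\le C\sqrt H$. Lemma~\ref{lem:test} applies with $\tau=c\sqrt\rho$, and both errors are at most $C\rho^{-1/4}\le1/3$.

\textbf{Error Analysis for Theorem~\ref{th:dose}:} Use $G$ with $L=2^{18}$. Choose an $s$-set $S$ that contains the support of the target, and add the counts within the groups of Lemma~\ref{lem:hash}. The result is an affine Poisson channel with matrix $G_S$ and at most $4s$ outputs. Now \eqref{eq:Q} holds with $\Lambda=6$ and $\lambda=0$, so $Q\ge\varepsilon^2n/72$. For this channel, $\sqrt K+1/\beta\le6\sqrt s$ once $n\ge\sqrt s$. Lemma~\ref{lem:test} proves the first claim of the theorem.

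\subsection{Lower Bounds (Converse Proof)}\label{sec:conv}

These bounds use standard dimension, packing and second-moment arguments. Suppose that $A$ identifies at dose $n$ against $s$-sparse impostors.

\textbf{Dimension:} If $K<s$, there is a nonzero $z$ supported on $s+1$ coordinates with $Az=0$ and $\sum_jz_j=0$. Its positive and negative parts are both $s$-sparse. Scaled to norm $n$, they are at distance $2n$ and have the same output. Hence $K\ge s$.

\textbf{Packing:} Form $s$ disjoint groups of $q=\lfloor N/s\rfloor$ molecule types. A word in $\iv q^s$ defines a target by placing $n/s$ on one type in each group. Greedy selection gives at least $q^s/(2^sq^{s/2})=(q/4)^{s/2}$ words at mutual Hamming distance at least $s/2$. Their targets are at mutual distance at least $n$.

Poisson vectors with means $\mu,\mu'$ have Bhattacharyya coefficient $\exp(-h^2/2)$, where $h=\nm{\sqrt\mu-\sqrt{\mu'}}_2$. Their total variation distance is therefore at most $h$. Removing the common background only increases $h$. So the points $\sqrt{Ax}$ of our targets are $1/3$-separated, and they lie in the Euclidean ball of radius $\sqrt n$. Comparing volumes gives
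\[
(q/4)^{s/2}\le(1+6\sqrt n)^K .
\]
As $q\ge N/(2s)$ and $K\ge s$, we get $K(\log(1+6\sqrt n)+3/2)\ge H/2$. This completes the proof of Theorem~\ref{th:main}.

\textbf{Dose:} We use the perturbation of Paninski \cite{Pan}. Let $x$ equal $n/s'$ on $s'=2\lfloor s/2\rfloor$ types, grouped in pairs. Obtain $x'$ by multiplying the two entries of each pair by $1+\varepsilon$ and $1-\varepsilon$, in an independent random order. Then $x'$ is always an $s$-sparse impostor.

Since $\nm A\le1$, the output is a randomized function of the independent molecule counts $\Pois(x_j)$. For these counts, the chi-square divergence of the averaged impostor law from the target law satisfies
\[
1+\chi^2=\cosh(2n\varepsilon^2/s')^{s'/2}\le\exp(n^2\varepsilon^4/s').
\]
If $n\le c\sqrt s/\varepsilon^2$, the total variation distance is below $1/3$, so no decoding set exists. This completes the proof of Theorem~\ref{th:dose}.

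\section{Conclusion}

For doses $n\ge C_\delta n_0^{1+\delta}$, a designed array with about $s+s\log(N/s)/\log n$ receptor types identifies every $s$-sparse mixture, and essentially no smaller array does. The logarithmic gain behind super-exponential identification codes can thus be obtained from the affinity matrix alone.

We have not removed the factor $(\log\log n)^7$ for arbitrary impostors. Nor have we determined the number of receptor types for doses between $\sqrt s/\varepsilon^2$ and $n_0^{1+\delta}$. The construction is randomized and its constants are large, so the gain is asymptotic. Explicit arrays of practical size remain to be found.

\appendices

\section{Hashing: Proof of Lemma~\ref{lem:hash}}\label{app:hash}

Let $d$ be the least multiple of $8$ with $d\ge16\log(2eN/s)/\log L$. Place the one in each column of each $G_l$ uniformly and independently. Let $\Gamma(U)$ be the set of rows of $G$ met by the columns in $U$.

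Fix $U$ with $|U|=u\le2s$, and reveal its $du$ ones in turn. Each falls in a previously used row with conditional probability at most $u/(sL)$. So the probability that some set of size $u$ has $|\Gamma(U)|<7du/8$ is at most
\[
\Big[\frac{eN}u\,2^d\Big(\frac u{sL}\Big)^{d/8}\Big]^u
\le\Big[\frac{eN}{2s}\Big(\frac{2^9}L\Big)^{d/8}\Big]^u\le4^{-u}.
\]
These bounds sum to less than one. Fix an outcome with $|\Gamma(U)|\ge7d|U|/8$ whenever $|U|\le2s$.

Let $S'\supseteq S$ consist of the columns with more than $d/2$ of their rows in $\Gamma(S)$. Then $|S'|<2s$, since otherwise some set of $2s$ columns would meet at most $3ds/2$ rows. By Hall's theorem there are disjoint sets $O_j\subseteq\Gamma(\{j\})$, $j\in S'$, each of size $7d/8$. Take these sets and the set of remaining rows, and divide each into its parts inside and outside $\Gamma(S)$. This gives at most $4s$ groups.

Write $z\in\cZ(S)$ as $z'+z''$, with $z'$ supported on $S'$ and $z''\ge0$ supported outside $S'$. Rows outside $\Gamma(S)$ receive only nonnegative contributions, so $\nm{G_Sz}\ge\nm{z''}/2$. Each column $j\in S'$ has mass $7/8$ in $O_j$ and $1/8$ elsewhere, so $\nm{G_Sz}\ge\frac34\nm{z'}-\nm{z''}$. Together these give $\nm z\le6\nm{G_Sz}$. Finally, summing rows cannot increase the norm. \hfill$\square$

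\section{Compression: Proof of Lemma~\ref{lem:cauchy}}

A vector of $K$ independent standard Cauchy variables has norm at most $W=4K\log(2K)$ with probability at least $1/2$. Indeed, some entry exceeds $4K$ in modulus with probability at most $1/(2\pi)$. The sum of the moduli not exceeding $4K$ has mean $(K/\pi)\ln(1+16K^2)\le W/4$, so it exceeds $W$ with probability at most $1/4$. Let the columns of $B$ be independent vectors of this kind, each conditioned to have norm at most $W$.

Fix $k$, and put
\[
v=W/k',\qquad \sigma=(400vJ_k)^{-k/(k'-k)} .
\]
Let $y$ be a fixed $k$-sparse vector with $\nm y=1$. Without the conditioning, the entries of $B_{\le k'}y$ are independent standard Cauchy variables, with joint density at most $\pi^{-k'}$. The $\ell_1$-ball of radius $2\sigma k'$ has volume $(4\sigma k')^{k'}/k'!\le(4e\sigma)^{k'}$. Conditioning the columns involved multiplies probabilities by at most $2^k$. Hence
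\[
\Pr\big(\nm{B_{\le k'}y}\le2\sigma k'\big)\le2^k(4\sigma)^{k'} .
\]

The unit sphere on each member of $\mathcal F_k$ has a $(\sigma/v)$-net of at most $(3v/\sigma)^k$ points. Since $k'\le2k$, the probability that the event above occurs for some net point is at most
\[
J_k^{\,k}(6v/\sigma)^k(4\sigma)^{k'}\le(96vJ_k)^k\sigma^{k'-k}<4^{-k}.
\]
So some $B$ avoids these events for all $k$ at once. For this $B$, every unit vector $y$ supported in a member of $\mathcal F_k$ has
\[
\nm{B_{\le k'}y}\ge2\sigma k'-W\sigma/v=\sigma k'.
\]
Divide $B$ by $\min_k\sigma k'$. Its norm is then at most $\max_kv/\sigma$, which is within the stated bound. \hfill$\square$

\section{Few Negative Entries: Proof of Lemma~\ref{lem:few}}

\textbf{Splitting.} This operation is used here and in Appendix~\ref{app:many}. Identify $\X_{a+1}$ with $\X_a\times\X_a$. A vector $z$ on $\X_{a+1}$ has \emph{fibres} $z_u=z(u,\cdot)$ and \emph{marginal} $\bar z$, given by $\bar z(u)=\sum_vz(u,v)$. A set $S$ has fibres $S_u$ and projection $\bar S$. If $z\in\cZ(S)$, then $\bar z\in\cZ(\bar S)$ and $z_u\in\cZ(S_u)$. For nonempty $S$,
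\begin{equation}\label{eq:conserve}
(|\bar S|-1)+\sum_{u\in\bar S}(|S_u|-1)=|S|-1 .
\end{equation}

For a matrix $F$ on $\R^{\X_a}$ with $\nm F\ge1$ and for $\theta\in(0,1)$, define
\[
\Split_\theta(F)\,z=\Big(\frac{\nm F}\theta F\bar z,\ (Fz_u)_{u\in\X_a}\Big).
\]
This map has norm at most $2\nm F^2/\theta$. Let $z\in\cZ(S)$, and suppose that $\nm{F\bar z}\ge\nm{\bar z}$. For $u\notin\bar S$, the fibre $z_u$ is nonnegative, so $\nm{z_u}=\bar z(u)$. Therefore
\begin{equation}\label{eq:empty}
\sum_{u\notin\bar S}\nm{Fz_u}\le\nm F\nm{\bar z}\le\theta\,\nm{\Split_\theta(F)z}.
\end{equation}

\textbf{Induction hypothesis.} Let $c_0=0$ and $c_{a+1}=(1+1/g)^2(c_a+9)+2$. Then $c_a\le11e^2a\le82g$ for $a\le g$. We prove \eqref{eq:few1} together with the stronger form
\begin{equation}\label{eq:ind}
\tail_{c_a(r-1)+3}(\Psi_az)\le\theta_a\nm{\Psi_az}
\end{equation}
of \eqref{eq:few2}. The identity works for $a=0$. Given $\Psi_a$ with $a<g$, put $m=2^a$. We construct $\Psi_{a+1}$ in four steps. In the first three we assume $z\in\cZ(S)$ with $2\le|S|=r\le t$.

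\textbf{Step 1: Split.} Let $y=\Split_{\theta_a}(\Psi_a)z$. It has $M\le(2^m+1)85gt$ entries. Inequality \eqref{eq:few1} applies to the marginal and to all fibres, including the nonnegative ones. In particular $\nm y\ge\nm z$.

Apply \eqref{eq:ind} to the marginal and to the fibres over $\bar S$. By \eqref{eq:conserve}, the total number of entries retained is at most
\[
c_a(r-1)+3(|\bar S|+1)\le(c_a+9)(r-1).
\]
Let $k$ be the integer part of the right side. Using \eqref{eq:empty} for the other fibres, we obtain $\tail_k(y)\le2\theta_a\nm y$.

\textbf{Step 2: Compress.} Let $K_1=82gt$. Apply Lemma~\ref{lem:cauchy} with $K_1$ rows to all integers $k$ for which $k'=\lceil(1+1/g)k\rceil\le K_1$. Take for $\mathcal F_k$ all sets of size $\min\{k,M\}$, with $J_k=M$. Since $k'/(k'-k)\le g+1$, the resulting matrix satisfies
\[
\nm B\le\big(1600MK_1\log(2K_1)\big)^{g+1}\le2^{Cg(m+g)},
\]
where $C$ does not depend on $C_1$. The value $k$ from Step 1 is covered, because
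\begin{equation}\label{eq:head}
(1+1/g)k'\le(1+1/g)^2k+2\le c_{a+1}(r-1)\le K_1 .
\end{equation}
For large $C_1$ it follows that
\[
\nm{B_{\le k'}y}\ge\big(1-2\theta_a-2\theta_a\nm B\big)\nm y\ge\nm y/2 .
\]

\textbf{Step 3: Reweight.} The useful information now lies in the \emph{first} $k'$ entries of $By$, wherever $S$ is located. Decreasing weights therefore shrink the tail. Put
\[
P=g\log\frac{2\nm B}{\theta_{a+1}},\qquad w_i=2(K_1/i)^P ,
\]
and define a linear map $\Theta$ by $(\Theta z)_i=w_i(By)_i$ for $i\in\iv{K_1}$. It does not depend on $S$ or $r$. We have
\[
\nm{\Theta z}\ge w_{k'}\nm y/2\ge\nm z .
\]
For $i>(1+1/g)k'$, the inequality $(1+1/g)^g\ge2$ gives $w_i\le w_{k'}\theta_{a+1}/(2\nm B)$. These entries of $\Theta z$ have total modulus at most $\theta_{a+1}w_{k'}\nm y/2$. By \eqref{eq:head},
\begin{equation}\label{eq:theta}
\tail_{c_{a+1}(r-1)}(\Theta z)\le\theta_{a+1}\nm{\Theta z}.
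\end{equation}

\textbf{Step 4: One negative entry.} The case $r=1$ must still cost only three entries. We use the moment curve of degree two. Label the points $x\in\X_{a+1}$ by distinct multiples $\xi_x\in[0,1]$ of $2^{-2m}$, and put
\[
\Pi z=\Big(\sum_xz(x),\ \sum_x\xi_xz(x),\ \sum_x\xi_x^2z(x)\Big).
\]
If $z\in\cZ(\{x_0\})$, then
\[
2^{-4m}\sum_{x\ne x_0}z(x)\le\sum_x(\xi_x-\xi_{x_0})^2z(x)\le2\nm{\Pi z}.
\]
Also $|z(x_0)|\le\nm{\Pi z}+\sum_{x\ne x_0}z(x)$. Hence $\nm z\le5\cdot2^{4m}\nm{\Pi z}$. Define
\[
\Psi_{a+1}z=\Big(5\cdot2^{4m}\frac{\nm\Theta}{\theta_{a+1}}\Pi z,\ \Theta z\Big).
\]
This matrix has $K_1+3\le85gt$ rows. For $r=1$, its first three entries have total modulus at least $\nm\Theta\nm z/\theta_{a+1}$. As $\nm\Theta\ge1$, this gives \eqref{eq:few1} and \eqref{eq:ind}. For $r\ge2$, both follow from Step 3 by retaining the three new entries as well.

\textbf{Norm.} We have $P=O(g^2(m+g))$ and $\log K_1=O(g)$. The four steps therefore give
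\[
\log\nm{\Psi_{a+1}}\le2\log\nm{\Psi_a}+O\big(g^3(2^a+g)\big).
\]
Divide by $2^{a+1}$ and sum over at most $g$ steps. This yields $\log\nm{\Psi_a}=O(g^42^a)$. \hfill$\square$

\section{Many Negative Entries: Proof of Lemma~\ref{lem:many}}\label{app:many}

Taking $t\ge s$ in Lemma~\ref{lem:few} would make the norm too large. Instead we split $z$ until each piece has at most $t$ negative entries. Few pieces need to be split, so the supports that arise are few enough to be compressed.

Write $D=2^b$, so that $b\le g$. Take $t,\theta_a,\Psi_a$ from Lemma~\ref{lem:few}.

\textbf{The transform.} Let $\Phi_0=\Psi_0$. For $1\le a\le b$, define
\[
F_a=\Split_{\theta_a}(\Phi_{a-1}),\quad
\Phi_az=\Big(\frac{\nm{F_a}}{\theta_a}\Psi_az,\ F_az\Big).
\]
By induction over the fibres, $\nm{\Phi_az}\ge\nm z$ for all real $z$. Moreover
\[
\log\nm{\Phi_a}\le2\log\nm{\Phi_{a-1}}+O(g^42^a),
\]
so $\log\nm{\Phi_b}=O(g^5D)$.

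Index the $s2^D$ columns by $\iv s\times\X_b$. Let $y$ be the result of applying $\Phi_b$ to each of the $s$ parts of $z$. Then $\nm y\ge\nm z$.

The recursion defines a forest with $s$ roots. Each occurrence of $\Phi_a$ is a node of \emph{level} $a$. Its \emph{block} consists of the entries of $y$ produced by its copy of $\Psi_a$. For $a\ge1$, its children are the $1+2^{2^{a-1}}$ occurrences of $\Phi_{a-1}$ in $F_a$. The blocks partition the entries of $y$. Each level has at most $s\prod_{a<b}(1+2^{2^a})=s(2^D-1)$ nodes.

Let $z$ have at most $s$ negative entries. Choose a set $S$ with $|S|\le2s$ that contains their positions and meets all $s$ parts. Passing to projections and fibres assigns a set $S_\nu$ to each node $\nu$, and the input of $\nu$ lies in $\cZ(S_\nu)$. Call $r_\nu=|S_\nu|$ the \emph{load} of $\nu$. A node is \emph{light} if $1\le r_\nu\le t$, and \emph{heavy} if $r_\nu>t$. Nodes of level $0$ have load at most $2$, so they are never heavy.

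\textbf{Kept and discarded entries.} Visit the roots, and proceed at each visited node of level $a$ as follows.
\begin{itemize}
\item At a light node, keep the $82g(r_\nu-1)+3$ largest entries of its block. Discard the rest of the block and all descendants.
\item At a heavy node, keep the whole block and visit the children of positive load. Discard the subtrees of the other children.
\end{itemize}
Each decision discards at most a fraction $2\theta_a$ of the norm of $y$ on the subtree of that node. At a heavy node this follows from \eqref{eq:empty}. At a light node, \eqref{eq:few2} bounds the rest of the block. By \eqref{eq:few1} and the factor $\nm{F_a}/\theta_a$, the descendants have norm at most $\theta_a$ times that of the block.

Subtrees rooted at the same level are disjoint, and a decision at level $a$ affects only levels up to $a$. Let $y^{(a)}$ be the part of $y$ in blocks of level $a$, and let $e^{(a)}$ be its discarded part. Then
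\begin{equation}\label{eq:disc}
\nm{e^{(a)}}\le\sum_{a'\ge a}2\theta_{a'}\nm y\le4\theta_a\nm y .
\end{equation}

\textbf{Number of kept entries.} By \eqref{eq:conserve}, the sum of $r_\nu-1$ over the nodes of positive load is the same at every level. It equals $|S|-s\le s$. So each level has at most $s/t$ heavy nodes, and their total load is at most $2s$.

The children of $\nu$ have total load at most $2r_\nu$. Hence the visited nodes of any level have total load at most $4s$. Each visited node keeps at most $85gr_\nu$ entries. Thus at most $k=340gs$ entries are kept at each level.

\textbf{Number of supports.} Fix a level $a$, and put $m=2^a$. If $a=b$, the level has at most $85gts\le kt$ entries in all.

If $a<b$, the kept entries lie in blocks of children of heavy nodes of level $a+1$. Since $t\ge D+\log s$, the set of these heavy nodes can be chosen in at most $(s2^D)^{s/t}\le2^s$ ways. Given that set, the number of candidate entries is at most
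\[
(s/t)(1+2^m)\,85gt\le k2^m .
\]

In both cases, the kept entries lie in a member of a fixed family of sets of size at most $k$. The family has at most $2^s(et2^m)^k\le(2et2^m)^k$ members.

\textbf{Compression.} Apply Lemma~\ref{lem:cauchy} to this family with $k'=2k$. We obtain a matrix $B_a$ with $2k$ rows that does not decrease the norm of $y^{(a)}-e^{(a)}$, for any admissible $z$. Since $\log s\le t$,
\[
\nm{B_a}\le\big(3200\,e\,t\,2^m\log(4k)\big)^2\le2^{C(2^a+g)},
\]
where $C$ does not depend on $C_1$. Define $Ez=2\,(B_ay^{(a)})_{0\le a\le b}$. By \eqref{eq:disc},
\begin{align*}
\tfrac12\nm{Ez}
&\ge\sum_a\Big(\nm{y^{(a)}}-(1+\nm{B_a})\nm{e^{(a)}}\Big)\\
&\ge\Big(1-\sum_a4\theta_a(1+\nm{B_a})\Big)\nm y .
\end{align*}
For large $C_1$ the last sum is at most $1/2$, so $\nm{Ez}\ge\nm y\ge\nm z$.

The matrix $E$ has $2k(b+1)=O(g^2s)$ rows. Its norm is at most $2\nm{\Phi_b}\max_a\nm{B_a}=2^{O(g^5D)}$. \hfill$\square$

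\section{Error Analysis: Proof of Lemma~\ref{lem:test}}\label{app:test}

Let $Y_i\sim\Pois(\mu_i')$ and $\Delta_i=\mu_i'-\mu_i$. Then
\[
(Y_i-\mu_i)^2-Y_i=\big[(Y_i-\mu_i')^2-Y_i\big]+2\Delta_i(Y_i-\mu_i')+\Delta_i^2 .
\]
The first two terms are centered and uncorrelated, with variances $2\mu_i'^2$ and $4\mu_i'\Delta_i^2$. Put $V=\sum_i\mu_i'^2/(\mu_i+\beta)^2$. Since $\mu_i'/(\mu_i+\beta)\le\sqrt V$,
\[
\mathbb E[Z]=Q,\qquad\operatorname{Var}[Z]\le2V+4Q\sqrt V .
\]

\textbf{Type I error.} If $\mu'=\mu$, then $Q=0$ and $V\le K$. Chebyshev's inequality bounds the error by $8K/Q_0^2\le8/\tau^2$.

\textbf{Type II error.} Let $Q\ge Q_0$. From $\mu_i'^2\le2\mu_i^2+2\Delta_i^2$ we get
\[
V\le2K+2Q/\beta\le4Q^2/\tau .
\]
Hence $\operatorname{Var}[Z]\le16Q^2/\sqrt\tau$. Acceptance requires $Z\le Q/2$, so Chebyshev's inequality bounds the error by $64/\sqrt\tau$. \hfill$\square$

\end{document}
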